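# Sign Conditions for Nonnegative $l_0$ Norm Minimization: Generalized $Z$-matrices with Negative Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Qin, Kong and Xiu proved that nonnegative $l_0$ and $l_p$ ($0<p\le1$) minimization have the same solutions when the measurement matrix is a generalized $Z$-matrix and the observations are nonnegative. This hypothesis involves only signs. We characterize combinatorially all sign patterns that force the two solution sets to coincide for every choice of magnitudes. For generalized $Z$-matrices, such patterns can be recognized in polynomial time if one observation is negative. With two negative observations, recognition is coNP-complete, even for square matrices. If the zero pattern is symmetric on the indices of the nonnegative observations, recognition is polynomial for every fixed number of negative observations. As an application, recognizing Pfaffian pairs of totally unimodular matrices is coNP-complete.

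**Key words.** Nonnegative $l_0$ norm minimization, generalized $Z$-matrix, sign pattern, least element, disjoint paths, Pfaffian pair

**AMS subject classifications.** 15B35, 90C26, 68Q17

## 1 Introduction

For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, let $\mathcal F=\{x: Ax=b,\ x\ge0\}$. Sparse nonnegative recovery and its usual relaxation are the problems
$$(L_0)\quad \min\{\|x\|_0: x\in\mathcal F\},\qquad\qquad (L_p)\quad \min\{\|x\|_p: x\in\mathcal F\},$$
where $0<p\le1$. Their solution sets are denoted by $S_0$ and $S_p$.

Most conditions relating these sets depend on the magnitudes of the data. Examples are the neighborliness condition of Donoho and Tanner [5] and the range space property of Zhao [19]. The condition of Luo, Qin, Kong and Xiu [10] is an exception. They call $A$ a *generalized $Z$-matrix* if $m\le n$ and $A_{ij}\le0$ for $i\ne j$. Using least element theory (see [4]), they show that $S_0=S_p$ whenever $A$ is such a matrix and $b\ge0$. Thus a glance at the signs certifies the relaxation. This suggests two questions.

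1. Which sign patterns of $(A,b)$ force $S_0=S_p$? We call them *sign-exact*.
2. For a generalized $Z$-matrix, does sign-exactness remain easy to check when a few observations are negative?

Related questions belong to qualitative matrix theory [1]. Klee, Ladner and Manber [8] proved that it is coNP-complete to decide whether a rectangular sign pattern forces full rank. For square patterns this is polynomial, by Robertson, Seymour and Thomas [16] and McCuaig [12]. Iwata and Kakimura [7] studied linear programs whose optimal sign patterns are determined by the signs of the data. They proved that recognition is hard in general, and gave a tractable class based on totally sign-nonsingular matrices. These results do not settle our questions. For a $Z$-pattern, both rank and feasibility may depend on magnitudes, although the relaxation is always exact when $b\ge0$.

We answer the first question for arbitrary patterns in Theorem 2.6. For the second, let $A$ be a generalized $Z$-matrix and let $r$ be the number of negative entries of $b$. Call the pattern *reciprocal* if $A_{ij}\ne0\Leftrightarrow A_{ji}\ne0$ for all $i,j\le m$ with $b_i,b_j\ge0$. The complexity of deciding sign-exactness is as follows.

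| Negative observations | All patterns | Reciprocal patterns |
|---|---|---|
| $r=0$ | always sign-exact [10] | always sign-exact [10] |
| $r=1$ | polynomial | polynomial |
| fixed $r\ge2$ | coNP-complete, even if $m=n$ | polynomial |
| unrestricted $r$ | coNP-complete | coNP-complete |

The hardness for fixed $r$ concerns the guarantee alone, since each individual problem $(L_0)$ is then solvable in polynomial time. Our reduction encodes two disjoint paths by comparing absorption probabilities of a Markov chain. Le Roux and Pérez [9] used this idea for the "never-worse" relation in Markov decision processes.

The reduction also applies to the Pfaffian pairs of Webb [17], studied further by Matoya and Oki [11]. Pant and Singh [14] recently showed that Pfaffian orientations of general graphs can be tested in randomized polynomial time. We show that the corresponding test for Pfaffian pairs is coNP-complete. To our knowledge, its complexity had not been determined.

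Section 2 characterizes sign-exact patterns. Section 3 proves the results in the table, and Section 4 treats Pfaffian pairs.

## 2 Sign-exact Patterns

In this section $A$ and $b$ are arbitrary, and $p\in(0,1]$ is fixed.

**Definition 2.1** *A member of the pattern of $(A,b)$ is a pair whose entries have the same signs $(+,-,0)$ as those of $(A,b)$. The pattern is sign-exact if $S_0=S_p$ for every member.*

Put $M=[-b\ \ A]$, with columns indexed by $V=\{0,1,\dots,n\}$. Let
$$P_i=\{j:M_{ij}>0\},\qquad N_i=\{j:M_{ij}<0\}.$$
We write $M_J$ for the submatrix with columns $J$, and $\mathbf 1$ for the all-ones vector.

**Definition 2.2** *A set $J\subseteq V$ is balanced if $0\in J$ and, for each $i$, the sets $P_i\cap J$ and $N_i\cap J$ are both empty or both nonempty. A witness $(J,W,t)$ consists of a balanced set $J$, a matrix $W$ with the signs of $M_J$, and a vector $t\in\mathbb R^J$ such that*
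$$\ker W=\operatorname{span}\{\mathbf 1,t\},\qquad \min_j t_j<t_0=0<\max_j t_j .$$

**Proposition 2.3** *The following are equivalent. In particular, sign-exactness does not depend on $p$.*

- (a) *The pattern is sign-exact.*
- (b) *For every member, $\mathcal F$ has at most one vertex.*
- (c) *For every member, $\mathcal F$ is empty or has a least element.*
- (d) *There is no witness.*

*Proof.* (a)⇒(b). Let $\bar x$ be a vertex with support $S$. The columns in $S$ are independent. Hence there is $\kappa>0$ with $|x_j-\bar x_j|\le\kappa\sum_{l\notin S}x_l$ for all $x\in\mathcal F$ and $j\in S$. By subadditivity of $s\mapsto s^p$,
$$\sum_{j\in S}\bar x_j^p-\sum_{j\in S}x_j^p\le n\kappa^p\sum_{l\notin S}x_l^p .$$
Divide the columns outside $S$ by a number $\omega>0$ with $\omega^p>n\kappa^p$. This gives a member for which $\bar x$ is the unique solution of $(L_p)$. Rescaling preserves supports, so (a) implies $S_0=\{\bar x\}$ for the original member. As $\bar x$ was arbitrary, there is only one vertex.

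(b)⇒(c). A nonempty $\mathcal F$ is then the sum of its vertex and its recession cone, and this cone lies in $\mathbb R^n_+$.

(c)⇒(a). A least element solves both problems. It is their only solution, because all solutions are Pareto minimal [10, Proposition 3.1].

(b)⇔(d). The polyhedron $\mathcal F$ has two vertices if and only if it has a bounded edge. Let $x$ be a relative interior point of such an edge, and let $d$ be its direction. Then $d$ has entries of both signs. A witness is given by
$$J=\{0\}\cup\operatorname{supp}x,\qquad W=M_J\operatorname{diag}(x_j)_{j\in J},\qquad t_j=d_j/x_j,$$
where $x_0=1$ and $d_0=0$. Conversely, complete a witness matrix by arbitrary columns with the correct signs. For this member, the face of $\mathcal F$ supported in $J\setminus\{0\}$ consists of the nonnegative vectors $\mathbf 1+\lambda t$, with coordinate $0$ omitted. It is a bounded edge. □

We now replace the witness by a finite object. A family of sets has *surplus $d$* if any $\ell\ge1$ of its members cover at least $\ell+d$ elements.

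Let $J$ be balanced, let $\pi$ be a partition of $J$ into $q$ blocks, and put $E_i=(P_i\cup N_i)\cap J$. Row $i$ is *inner* if $E_i$ meets exactly one block, and *outer* if it meets at least two. Let $\pi(E_i)$ be the set of blocks that it meets.

**Definition 2.4** *The pair $(J,\pi)$ is a frame if*

- (F1) *each block $X$ contains the sets $E_i$ of some $|X|-1$ inner rows, and these sets have surplus $1$;*
- (F2) *there are $q-2$ outer rows whose sets $\pi(E_i)$ have surplus $2$.*

*A linear order of the blocks is admissible if*

- (O1) *the block containing $0$ is neither first nor last;*
- (O2) *in every outer row, some positive entry lies in an earlier block than some negative entry, and some negative entry lies in an earlier block than some positive entry.*

The surplus conditions are counts of the type used by Whiteley in scene analysis [18]. We prove the version that we need.

**Lemma 2.5** *Let $d\in\{1,2\}$ and $F_1,\dots,F_{q-d}\subseteq\{1,\dots,q\}$. Put $U=\operatorname{span}\{\mathbf 1\}$ if $d=1$. Put $U=\operatorname{span}\{\mathbf 1,\tau\}$ if $d=2$, where $\tau\in\mathbb R^q$ has distinct entries. If there are independent vectors $a_i\in U^\perp$ supported in $F_i$, then the family has surplus $d$. The converse holds for $d=1$, and for almost every $\tau$ when $d=2$.*

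*Proof.* The vectors of $U^\perp$ supported in a set of size $s$ form a space of dimension $\max\{s-d,0\}$. This proves the first assertion.

For the converse, take a generic $(q-d)\times q$ matrix with row supports $F_i$. By Hall's theorem, deleting any $d$ columns leaves a nonsingular matrix. So the kernel has dimension $d$, and no nonzero kernel vector has $d$ zero entries. In particular, no coordinate vanishes on the whole kernel. After scaling the columns, we may therefore assume that the kernel contains $\mathbf 1$. This settles $d=1$.

For $d=2$, the kernel is $\operatorname{span}\{\mathbf 1,\tau^0\}$, and $\tau^0$ has distinct entries. Project row $i$ orthogonally, within $\mathbb R^{F_i}$, onto the vectors orthogonal to $\mathbf 1$ and $\tau$. The projected rows are rational in $\tau$ and independent at $\tau^0$. Hence they are independent for almost every $\tau$. □

**Theorem 2.6** *A pattern is sign-exact if and only if it has no frame with an admissible order.*

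*Proof.* Suppose the pattern is not sign-exact. Choose a witness $(J,W,t)$ for which $t$ takes as many distinct values as possible. Let $\pi$ consist of the level sets of $t$, ordered by value. Then (O1) holds.

Since $W\mathbf 1=Wt=0$, each nonzero row equates an average of $t$ over $P_i\cap J$ with an average over $N_i\cap J$, both with positive weights. In an outer row, $t$ is not constant on $E_i$. This gives (O2).

We claim that
$$\text{the kernel of the inner rows of $W$ consists of the vectors constant on each block.}\tag{2.1}$$
Such vectors lie in this kernel because $W\mathbf 1=0$. Suppose the kernel contains another vector $s$. We may assume $s_0=0$. For small $\varepsilon>0$, the vector $t'=t+\varepsilon s$ has both signs and takes more values than $t$.

Keep the inner rows. Project each outer row, within $\mathbb R^{E_i}$, onto the vectors orthogonal to $\mathbf 1$ and $t'$. This is continuous at $\varepsilon=0$, because $\mathbf 1$ and $t$ are independent on $E_i$. For small $\varepsilon$, the signs are preserved and the rank does not decrease. The new kernel is therefore $\operatorname{span}\{\mathbf 1,t'\}$. This contradicts the choice of $t$ and proves (2.1).

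By (2.1), the inner rows in a block $X$ have rank $|X|-1$. Also, the outer rows, with their entries summed over each block, have a two-dimensional kernel in $\mathbb R^q$. Lemma 2.5 now gives (F1) and (F2).

Conversely, take a frame with an admissible order. Choose $\tau\in\mathbb R^q$ increasing in this order and outside the exceptional set of Lemma 2.5. Translate $\tau$ so that it vanishes on the block of $0$, and let $t\in\mathbb R^J$ be the corresponding blockwise constant vector. Put
$$Y_i=\{a\in\mathbb R^{E_i}: a^\top\mathbf 1=a^\top t=0\}.$$

The vectors with the signs of row $i$ form an open subset of $Y_i$. For an inner row, this subset is nonempty because $J$ is balanced. For an outer row, consider the convex set of correctly signed vectors $a$ with $a^\top\mathbf 1=0$. By (O2), $a^\top t$ takes both signs on this set, so it also takes the value zero.

Lemma 2.5 supplies a matrix in $\prod_iY_i$ of rank $|J|-2$. Indeed, (F1) gives inner rows that force constancy on blocks, and (F2) gives $q-2$ independent equations on the block values. To lift such an equation to row $i$, put the coefficient of each block on one element of $E_i$ in that block.

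Thus rank $|J|-2$ holds on a dense subset of $\prod_iY_i$. This subset contains a matrix $W$ with the correct signs. By (O1), $(J,W,t)$ is a witness. □

**Remark 2.7** A family has surplus $d$ exactly when it has a system of distinct representatives after any deletion of at most $d$ elements. Moreover, the subfamilies of surplus $d$ are the independent sets of the matroid induced by the submodular function $|\bigcup F_i|-d$ [13, Section 11.1]. So (F1) and (F2) can be tested in polynomial time, using matchings and the greedy algorithm. In particular, deciding sign-exactness is in coNP.

**Example 2.8** Let
$$A=\begin{bmatrix}1&-1&-1\\-1&1/2&0\end{bmatrix},\qquad A'=\begin{bmatrix}1&-1&-1\\0&1&-1\end{bmatrix},\qquad b=\begin{bmatrix}1\\-2\end{bmatrix}.$$
Both matrices are generalized $Z$-matrices. For $(A,b)$, the singletons form a frame with admissible order $3<0<1<2$. Indeed, $\mathcal F$ has the vertices $(2,0,1)^\top$ and $(3,2,0)^\top$. The pattern of $(A',b)$ is sign-exact: in every member, $x_1$ and $x_3$ are positive increasing functions of $x_2\ge0$.

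## 3 Main Results

From now on, $A$ is a generalized $Z$-matrix and $b$ has $r$ negative entries. Row $i$ is *regular* if $b_i\ge0$. In that case $P_i\subseteq\{i\}$.

Let $D$ be the digraph on $V$ with an arc $i\to j$ whenever row $i$ is regular and $j\in N_i$. Every vertex is considered to reach itself. A *terminal component* is a strong component with no outgoing arc. The vertex $0$ is always a sink.

**Lemma 3.1** *Let $J$ be balanced, and let $W$ have the signs of $M_J$, with $W\mathbf 1=0$.*

- (a) *Every vertex of $D$ that reaches $J$ belongs to $J$.*
- (b) *The nonzero regular rows of $W$ are, up to scaling, the equations*
$$t_i=\sum_{i\to j,\ j\in J}w_{ij}t_j\tag{3.1}$$
*for the non-sinks $i$ of $D[J]$, where $w_{ij}>0$ and $\sum_jw_{ij}=1$.*
- (c) *$D[J]$ has at most $r+\dim\ker W$ terminal components. For a witness, it has at least three.*

*Proof.* If a regular row $i$ has a nonzero entry in $J$, then balance gives $P_i\cap J=\{i\}$ and $N_i\cap J\ne\emptyset$. This proves (a) and (b).

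Regard the weights as transition probabilities. For a terminal component $C$, let $h_C(j)$ be the probability of absorption in $C$ from $j$. The vectors $h_C$ form a basis of the solutions of (3.1). Only $r$ further equations are imposed, which gives the upper bound.

Every solution is constant on each terminal component, and attains its maximum and minimum on terminal components. For a witness, these two components are distinct and differ from $\{0\}$. □

We first observe that individual instances remain tractable. The argument is in the spirit of the classical description of solutions of $Z$-matrix equations by access relations; see [2].

**Proposition 3.2** *The set $\mathcal F$ has at most $(n+1)^r$ vertices. For fixed $r$ and rational data, $(L_0)$ is solvable in polynomial time.*

*Proof.* For a vertex $x$, define $J$ and $W$ as in Proposition 2.3. Then $\ker W=\operatorname{span}\{\mathbf 1\}$. By Lemma 3.1, $J$ is the set of vertices of $D$ that reach $\{0,c_1,\dots,c_r\}$, for some $c_1,\dots,c_r\in V$. A vertex of $\mathcal F$ is determined by its support. We can therefore list all vertices by Gaussian elimination, and a sparsest one solves $(L_0)$. □

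For $r=0$, Lemma 3.1(c) excludes a witness, which recovers the equivalence in [10].

To treat $r=1$, note that unions of balanced sets are balanced. The largest balanced set $J^*$ is found by repeatedly deleting the columns of any row whose remaining nonzero entries all have one sign. If column $0$ is deleted, every member is infeasible and the pattern is sign-exact.

**Theorem 3.3** *Suppose that $b_\rho$ is the only negative observation and that $J^*$ exists. The pattern fails to be sign-exact if and only if $D[J^*]$ has two distinct vertices $c_1,c_2\neq0$ such that*

- (i) *each is a sink or lies on a directed cycle;*
- (ii) *each is reachable from $N_\rho\cap J^*$;*
- (iii) *none of $0,c_1,c_2$ reaches another.*

*Proof.* Let $(J,W,t)$ be a witness. By Lemma 3.1, $D[J]$ has exactly three terminal components $\{0\},C_1,C_2$. Write $h_l=h_{C_l}$ and $\mu_l=(Wh_l)_\rho$. Then $t=\tau_1h_1+\tau_2h_2$ with $\tau_1\tau_2<0$, and $\tau_1\mu_1+\tau_2\mu_2=0$. The $\mu_l$ are not both zero, since $\dim\ker W=2$. Hence $\mu_1\mu_2>0$.

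The positive entries of row $\rho$ lie in $\{0,\rho\}$, and both of these vertices are sinks. Thus $\mu_l\le0$ unless $C_l=\{\rho\}$. It follows that both $\mu_l$ are negative, so $N_\rho\cap J$ reaches both components.

Choose $c_l\in C_l$. Then (ii) holds, and (iii) follows from Lemma 3.1(a). If $c_l$ is not a sink of $D[J^*]$, its row is regular with a positive diagonal entry. It then has an out-neighbor in $J$, and so lies on a cycle in $C_l$. This proves (i).

Conversely, let $J\subseteq J^*$ be the set of vertices that reach $\{0,c_1,c_2\}$. By (i), every vertex of $J$ that is not a sink of $D[J^*]$ has an out-neighbor in $J$. Together with (ii), this shows that $J$ is balanced. By (iii), its terminal components are $\{0\}$ and the strong components of $c_1$ and $c_2$.

Choose any positive weights in (3.1), and any magnitudes for the negative entries of row $\rho$. If that row has a positive diagonal entry in $J$, take it sufficiently small. By (ii), we then have $\mu_1,\mu_2<0$, and the entries outside column $0$ have a negative sum. Choose the entry in column $0$ to make the row sum zero. With $t=\mu_2h_1-\mu_1h_2$, we obtain a witness. □

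A second negative observation changes the situation.

**Theorem 3.4** *For every fixed $r\ge2$, deciding sign-exactness is coNP-complete, even when $A$ is a square $Z$-matrix.*

*Proof.* Membership in coNP is Remark 2.7. It suffices to treat $r=2$, since we may append equations $-x_j=-1$ in new variables.

Given a digraph $H$ and distinct vertices $u,v,y,z$, it is NP-complete to decide whether there are vertex-disjoint paths from $u$ to $y$ and from $v$ to $z$ [6]. Call such a pair of paths a *linkage*. We modify $H$ as follows.

- Delete all loops and all arcs leaving $y$ or $z$.
- Add the arcs $u\to z$ and $v\to y$.
- Add arcs from every vertex outside $\{y,z\}$ to $u$ and to $v$, omitting loops.

No linkage can use a deleted or added arc, so the answer is unchanged. Now $y$ and $z$ are the only sinks, and every other vertex reaches both.

Consider the square system with rows and variables indexed by the vertices of $H$:
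$$x_i-\sum_{i\to j}x_j=0\quad(i\ne y,z),\qquad -x_u=-1\quad(\text{row }y),\qquad -x_v=-1\quad(\text{row }z).\tag{3.2}$$
Its matrix is a $Z$-matrix, and $r=2$.

A balanced set contains $u$ and $v$. By Lemma 3.1(a), it contains every non-sink of $H$. It can have three terminal components only if it also contains $y$ and $z$. So every witness has $J=V$.

For positive weights on $H$, let $h(j)$ be the probability of absorption at $y$. A solution of (3.1) has the form $t_j=t_z+(t_y-t_z)h(j)$ on $H$. The remaining two rows say that $t_u=t_v=t_0$. Since $0<h(u)<1$, a witness exists exactly when some positive weights give $h(u)=h(v)$.

By a *forest* we mean an acyclic choice of one outgoing arc at every non-sink. Its weight is the product of its arc weights. By the matrix-tree theorem [3], $h(j)$ is the total weight of the forests in which $j$ leads to $y$, divided by the total weight $\Phi$ of all forests. Hence
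$$h(u)-h(v)=(\Phi_+-\Phi_-)/\Phi .$$
Here $\Phi_+$ sums over the forests in which $u$ leads to $y$ and $v$ leads to $z$, and $\Phi_-$ sums over those with the opposite assignment.

A forest of the second kind always exists: use $u\to z$ and $v\to y$, and send all other non-sinks to $u$. A forest of the first kind exists exactly when there is a linkage, since vertices off the linkage can again be sent to $u$.

Without a linkage, $h(u)<h(v)$ for all positive weights. With a linkage, concentrating the weights near a forest of either kind gives either sign of $h(u)-h(v)$. By continuity, some positive weights give equality. Thus (3.2) is sign-exact if and only if there is no linkage. □

**Remark 3.5** The hardness does not come from ties in $(L_0)$. Append to (3.2) a new variable $x'$ and the equation $x'-x_y=0$. For a member arising from a witness, $\mathcal F$ is a segment. Only $x_z$ vanishes at one endpoint, while $x_y$ and $x'$ vanish at the other. Rescaling as in Proposition 2.3 makes the denser endpoint the unique solution of $(L_p)$. So it is also coNP-hard to decide whether $S_0\cap S_p\ne\emptyset$ for every feasible member. The failing members in this reduction have singular matrices, so it concerns guarantees for all magnitudes, as in [10], and not for almost all.

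The digraph in this reduction is not symmetric. For reciprocal patterns we can use the theorem of Robertson and Seymour [15]: for fixed $\ell$, one can decide in polynomial time whether $\ell$ prescribed pairs of vertices in an undirected graph can be joined by disjoint paths. By duplicating the ends, the same holds for internally disjoint paths.

**Theorem 3.6** *For every fixed $r$, sign-exactness of reciprocal patterns can be decided in polynomial time.*

*Proof.* We first produce polynomially many candidate frames, and then search for an admissible order by means of disjoint paths. If the pattern is not sign-exact, fix a witness $(J,W,t)$ and its frame $(J,\pi)$ as in the first half of the proof of Theorem 2.6. We call this the *target frame*. It satisfies (2.1).

*Step 1: a short description of the target frame.* Let $D_\pi$ be the digraph on $J$ that keeps only the arcs of inner regular rows. Each block contains a terminal component of $D_\pi$. By (2.1) and the dimension count in Lemma 3.1, there are at most $q+r$ such components. Hence the blocks that contain several of them contain at most $2r$ in total.

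Every terminal component of $D[J]$ is terminal in $D_\pi$, because $t$ is constant on it. Any other terminal component of $D_\pi$ is a single vertex with an outer regular row.

Form a set $B$ by choosing one vertex from each terminal component of $D_\pi$ that is terminal in $D[J]$ or shares its block with another one. Then $0\in B$ and $|B|\le3r+2$. Moreover, $J$ is the set of vertices that reach $B$.

Let $K$ be the set of vertices of $J\setminus B$ with outer regular rows. Every block either meets $B$ and avoids $K$, or avoids $B$ and contains exactly one vertex of $K$.

Group the vertices of $B$ according to $\pi$. Obtain $G$ from $D[J]$ by deleting the arcs leaving $B$ and merging each group into one sink. The vertices common to all paths from a vertex $j$ to the set of sinks occur in the same order on these paths. Let $\delta(j)$ be the last of them. We claim that the blocks of $\pi$ are the fibers of $\delta$.

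Indeed, a path stays in its initial block until it meets $K\cup B$. So if the block of $j$ meets $B$, then $\delta(j)$ is the corresponding sink. Otherwise, every path from $j$ to a sink passes through the unique vertex $a\in K$ of that block. Each vertex of $K$ has an out-neighbor with larger $t$ and one with smaller $t$. Following inner arcs, and always moving upward at vertices of $K$, gives a path from $a$ to a sink. Moving downward gives another. These two paths share only $a$, so $\delta(j)=a$. The claim follows.

The algorithm enumerates all sets $B\ni0$ of size at most $3r+2$ and all their groupings. For each, it constructs $J$, $G$, $\delta$ and the partition $\pi$ into fibers as above. It keeps those for which $(J,\pi)$ is a frame, using Remark 2.7. The target frame is among these candidates.

*Step 2: the test for one candidate.* Let $K$ now denote the non-sinks of $G$ fixed by $\delta$; for the target frame this agrees with Step 1. Let $\hat G$ be the undirected graph underlying the subdigraph of $G$ induced by $K$ and the sinks. Its vertices correspond to the blocks. By reciprocity, every $\hat G$-neighbor of a vertex of $K$ is an out-neighbor in $G$.

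Call a row *special* if it is not regular or its index lies in $B$. There are at most $4r+2$ special rows. Guess two pairs of entries that certify (O2) for each special outer row, and two blocks that certify (O1). This gives a list $\mathcal L$ of at most $8r+6$ strict inequalities between vertices of $\hat G$.

A *scheme* consists of

- a set $T$ of vertices of $\hat G$ that contains the sinks and all vertices in $\mathcal L$;
- a linear order on $T$ that satisfies $\mathcal L$;
- a simple graph $\Gamma$ on $T$ in which every vertex of $T\cap K$ has a lower and a higher neighbor.

The scheme is *realized* if the edges of $\Gamma$ can be represented by internally disjoint paths in $\hat G$ whose interiors avoid $T$.

The algorithm tries all lists and all schemes with $|T|$ at most the bound $O(r^2)$ obtained in Step 3. It reports that the pattern is not sign-exact exactly when some scheme is realized. For fixed $r$, this takes polynomial time by [15].

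*Step 3: the target frame passes the test.* Choose a list $\mathcal L$ satisfied by $t$. Suppose $a\in K$ has an out-neighbor $j\in J\setminus(K\cup B)$. Then row $j$ is inner and regular, and reciprocity gives $j\to a$. Thus $t_j=t_a$. Consequently, every vertex of $K$ has a lower and a higher neighbor in $\hat G$ itself.

For each vertex of $K$ occurring in $\mathcal L$, take a strictly increasing and a strictly decreasing path to sinks, with interiors in $K$. Give the edges of $\hat G$ distinct powers of two as lengths. Replace each of these $O(r)$ paths by the unique shortest monotone path with the same ends and with interior in $K$.

If two of the paths share two vertices, their segments between these vertices coincide. Otherwise, exchanging the segments would shorten one path. So any two paths meet in a single subpath or not at all.

Let $T$ consist of the sinks, the vertices in $\mathcal L$, and the ends of these common subpaths. Then $|T|=O(r^2)$. All other vertices in the union of the paths have degree two. Suppressing them, and ordering $T$ by $t$, gives a realized scheme.

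*Step 4: a candidate that passes has an admissible order.* Take a realized scheme. Assign values to $T$ that increase in its order, and interpolate strictly monotonically along the paths. Every non-sink that receives a value has a lower and a higher out-neighbor. Put probabilities on two such arcs so that (3.1) holds there. At all other non-sinks of $G$, use uniform probabilities.

The resulting chain reaches a sink almost surely. Hence (3.1) has a unique solution $t$ with the given sink values, and this solution agrees with all assigned values. It is a rational function of the probabilities and the sink values, continuous at the present data. So $\mathcal L$ remains valid after a small generic perturbation that makes all arc probabilities positive.

We have $t_j=t_{\delta(j)}$, so $t$ is constant on blocks. Let $a\ne a'$ be fixed points of $\delta$. No single vertex meets all paths from $\{a,a'\}$ to the sinks. By Menger's theorem, there are disjoint paths from $a$ and $a'$ to distinct sinks. Concentrating the probabilities on these paths shows that the rational function $t_a-t_{a'}$ is not identically zero. After the generic perturbation, distinct blocks therefore have distinct values.

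Order the blocks by $t$. Condition (O1), and (O2) for special rows, follow from $\mathcal L$. For every other outer row, (O2) follows from (3.1). By Theorem 2.6, the pattern is not sign-exact. □

The bound on $r$ cannot be dropped.

**Proposition 3.7** *For unrestricted $r$, deciding sign-exactness of reciprocal patterns is coNP-complete.*

*Proof.* Let $C$ be a sign matrix without zero rows. Some matrix with these signs has dependent columns exactly when there is a nonzero sign vector $s$ such that each row of $C\operatorname{diag}(s)$ is zero or has both signs. Deciding this is NP-complete [8].

For each column $j$, add a column $j'$ and move the negative entries of column $j$ into it, with their signs reversed. Also add a row with ones in columns $j$ and $j'$. This row forces $s_{j'}=-s_j$. So the resulting nonnegative matrix $C'$ has the same answer as $C$.

Let $A=-[C'\ \ 0]$, with enough zero columns to make $m\le n$, and let $b=-\mathbf 1$. There are no regular rows, so the pattern is reciprocal. Each nonempty feasible set is the product of a polytope and an orthant. If every matrix with the signs of $C'$ has independent columns, this polytope is a point. If some such matrix $\tilde C$ has dependent columns, then $\{x\ge0:\tilde Cx=\tilde C\mathbf 1\}$ has at least two vertices. The result follows from Proposition 2.3 and Remark 2.7. □

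## 4 An Application

Let $R_1$ and $R_2$ be totally unimodular matrices of the same size. A *common base* is a column set $I$ for which $R_1[I]$ and $R_2[I]$ are both square and nonsingular. The pair is *Pfaffian* if $\det R_1[I]\det R_2[I]$ is the same for all common bases [11, 17]. In that case, one determinant counts the common bases.

This notion covers spanning trees, arborescences, and perfect matchings of bipartite graphs with a Pfaffian orientation. In the last case, the property can be tested in polynomial time [12, 16]. The system (3.2) shows that no such test exists in general unless P = NP.

**Corollary 4.1** *Recognizing Pfaffian pairs of totally unimodular matrices is coNP-complete. This holds even if $R_1$ is the incidence matrix of a digraph with one row deleted and every column of $R_2$ is a unit vector.*

*Proof.* Two common bases with opposite products certify that a pair is not Pfaffian.

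For hardness, take the modified digraph $H$ from Theorem 3.4. Index the rows by its vertices other than $z$. Let $e_i$ be the unit vectors, and put $e_z=0$. For each arc $i\to j$, give $R_1$ the column $e_i-e_j$ and $R_2$ the column $e_i$. Add one more column, equal to $e_u-e_v$ in $R_1$ and to $e_y$ in $R_2$. Both matrices are totally unimodular.

A base $I$ of $R_2$ consists of the extra column and one arc $i\to f(i)$ for each non-sink $i$. The matrix $R_2[I]R_1[I]^\top$ has row $e_i-e_{f(i)}$ at each non-sink $i$, and row $e_u-e_v$ at $y$. If the chosen arcs contain a cycle, its determinant is zero.

Otherwise the arcs form a forest, and the principal block on the non-sinks has determinant one. Its Schur complement is $h(u)-h(v)$, where $h$ is the indicator of the tree rooted at $y$. Hence
$$\det R_1[I]\det R_2[I]=h(u)-h(v).$$
As shown in Theorem 3.4, the value $-1$ always occurs, and $+1$ occurs exactly when there is a linkage. So the pair is Pfaffian if and only if $H$ has no linkage. □
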